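# Perfect Storage at Full Information Capacity in Binary Weights Associative Memories with Hidden Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagota, Narasimhan and Regan showed that two binary weights associative memories, the Willshaw Model (WM) and the Inverted Neural Network (INN), have a large information capacity. They left open how this capacity can be exploited. We show that, with hidden neurons and a suitable common threshold, asymptotically all of it can be spent on prescribed data.

Let $C$ be any nonempty collection of $M$ binary vectors of length $n$, and let $I=\log_2\binom{2^n}{M}$. For every $\epsilon>0$ we construct an INN with at most $(1+\epsilon)\sqrt{2I}+O_\epsilon(n)$ neurons whose fixed points, read on the visible neurons, are exactly the vectors of $C$. The same holds for the WM, apart from its all-off and all-on states. When $I/n^2\to\infty$, this is one bit per weight, which is optimal.

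For $n\ll M\le 2^{o(n)}$, the INN attains this rate while also correcting errors. If $C$ has minimum distance $d$, any $d/2-\epsilon n$ errors in the presented vector are corrected by synchronous updates, the hidden neurons starting from a fixed state.

**Key words:** Information Capacity, Associative Memories, Binary Weights, Spurious Memories, Hidden Neurons, Error Correction.

## 1 Introduction

Jagota, Narasimhan and Regan [9], following Abu-Mostafa and St. Jacques [1], measure an associative memory by the variety of its fixed points.

**Definition 1** *The* information capacity *(IC) of a network model is $\log_2$ of the number of different collections of fixed points that occur among its instances.*

They proved that the Willshaw Model [21] and the Inverted Neural Network [17] on $N$ neurons have IC of order $N^2$, for suitable ranges of the threshold. They also found that such models can do badly on vectors that are handed to them. For constant $Q$, storing $O(\log n)$ random vectors in their $Q$-state INN already makes every vector stable. At two points they raise, and set aside, the question of how the large IC could be put to use.

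The difficulty is that the IC counts the collections a model can hold without saying which they are. A user has a particular collection in mind, and wants the memory to hold that collection and nothing else. We formalize this with the 2-state code of [9]. A network has $2n$ *visible* neurons $(i,0),(i,1)$, for $1\le i\le n$, and its other neurons are *hidden*. A state *displays* $x\in\{0,1\}^n$ if the visible neurons that are on are exactly $(1,x_1),\dots,(n,x_n)$.

**Definition 2** *An instance stores $C\subseteq\{0,1\}^n$* perfectly *if every vector of $C$ is displayed by a fixed point, and every fixed point displays a vector of $C$. In the WM, the all-off and all-on states are exempt from the second requirement.*

Two exemptions are unavoidable in the WM (Proposition 4). Specifying a collection of $M$ vectors takes

$$I=I(n,M)=\log_2\binom{2^n}{M}$$

bits, and $N$ neurons have $\binom N2$ binary weights. Most collections therefore need at least about $\sqrt{2I}$ neurons. The IC is fully exploitable if this many neurons suffice for every collection. We prove that they do whenever $I$ is large compared with $n^2$.

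**Relationship to Earlier Work.** Without hidden neurons, only linearly many arbitrary vectors can be made stable [1]. The Hebb rule stores order of $n/\log n$ random vectors [14]. The Willshaw rule reaches a constant fraction of a bit per weight on random vectors with logarithmically many ones [21, 15]. These results on storage rules do not exclude spurious fixed points. The $Q$-state rules of [9] make an arbitrary collection stable, but also admit spurious fixed points. To avoid them, [9] suggests a recoding that takes $2^{n/2+1}$ neurons however small the collection is.

The standard way to store arbitrary vectors with error correction is to give each vector its own hidden neuron. The Hamming net [11], the unary representations of [3] and the two-layer memories of [10] all work in this way, so they need at least $M$ neurons.

Networks with far more stable states than neurons are known [7, 5, 16], but those states form a structured family and cannot be prescribed freely. Sharma, Chandra and Fiete [18] attach prescribed patterns to such a family through real-valued, nonsymmetric weights. Their recall is exact up to a number of patterns given by the size of a hidden layer, and is approximate beyond that.

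Square-root savings are familiar in circuit synthesis. They occur for threshold circuits [13] and for the quadratization of pseudo-Boolean functions [2], in both cases with unrestricted weights. Our plan of cutting the data into short records and decoding only one of them is Lupanov's principle of local coding [12]. The idea of letting a subnetwork act as a clock for a symmetric network is also known; see [19], where large weights are used. Here the weights take only two values, the threshold is the same everywhere, and every unintended fixed point must be removed. All of this must be done with a vanishing fraction of the neurons.

**Overview of Results.** Theorem 1 shows that both models store every nonempty collection perfectly with $(1+\epsilon)\sqrt{2I}+O_\epsilon(n)$ neurons. When $I/n^2\to\infty$, the constant $\sqrt2$ is best possible. Every neuron is counted here, and every pair of neurons counts as a weight.

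Theorem 5 shows that, for $n\ll M\le2^{o(n)}$, error correction costs the INN nothing asymptotically. A network of $(1+o(1))\sqrt{2Mn}$ neurons holds any $M$ vectors, has no spurious fixed point, and corrects adversarial errors up to half the minimum distance, less $o(n)$. For example, $n^3$ vectors take about $1.42\,n^2$ neurons, where one hidden neuron per vector would take $n^3$. We know of no earlier binary weights memory with these guarantees, even with a constant factor more neurons.

The results have the following restrictions. Almost all neurons are hidden. The threshold and the weights are chosen by our construction, not by a Hebbian rule. Error correction is proved for synchronous updates and for errors in the presented vector, with the hidden neurons starting from a fixed state.

Sections 3 and 4 state the results, with the short proofs. The constructions are in Section 5.

## 2 The Associative Memory Models

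We use the graph form of the two models [9, Section 7]. An instance is a simple graph on a set $V$ of neurons, together with an integer $t$. An edge is a weight of $1$ in the WM and of $-1$ in the INN. A non-edge is a weight of $0$.

A state is the set $U\subseteq V$ of neurons that are on. Let $\deg_U(v)$ be the number of neighbors of $v$ in $U$. When $v$ is updated, it is set on exactly when

$$\deg_U(v)\ge t\quad\text{in WM}(t),\qquad\qquad \deg_U(v)\le t\quad\text{in INN}(t).$$

Updates are *synchronous* if all neurons are updated at once, and *asynchronous* if they are updated one at a time. The fixed points are the same in both cases. Asynchronous updating that keeps returning to every neuron always reaches a fixed point [8].

## 3 Perfect Storage in the WM and the INN Models

**Theorem 1** *For every $\epsilon>0$ there is a constant $A$ with the following property. For every $n$ and every nonempty collection $C\subseteq\{0,1\}^n$ of $M$ vectors, there are an INN instance and a WM instance that store $C$ perfectly, each with at most*

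$$(1+\epsilon)\sqrt{2I(n,M)}+An$$

*neurons. In both, each vector of $C$ is displayed by exactly one fixed point.*

In particular, asynchronous updating takes this INN to a vector of $C$ from every initial state. The following count shows that the size is optimal.

**Proposition 2** *Among the collections of $M$ vectors of length $n$, the fraction stored perfectly by some WM or INN instance with at most $N$ neurons is at most $2N(N+1)\,2^{\binom N2-I(n,M)}$.*

**Proof:** Number the neurons so that the visible ones come first. There are two models and at most $N$ sizes. For each, there are at most $N+1$ inequivalent thresholds and at most $2^{\binom N2}$ graphs. An instance stores at most one collection perfectly. ■

**Corollary 3** *Suppose that $I(n,M)/n^2\to\infty$. In either model, the least number of neurons that suffices to store every collection of $M$ vectors perfectly is $(1+o(1))\sqrt{2I(n,M)}$. Almost every such collection needs this many.*

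The number is $(1+o(1))\sqrt{2Mn}$ when $n\ll M\le 2^{o(n)}$. It is $(1+o(1))\,2^{(n+1)/2}$ when $M=2^{n-1}$.

### 3.1 Two Limits on Perfect Storage

The exemptions in Definition 2 and the freedom to choose the threshold are both needed.

**Proposition 4** *(i) If two different vectors are displayed by fixed points of a WM instance, then at least two of its fixed points display no vector. (ii) A collection stored perfectly by an INN(0) instance contains the coordinatewise majority of any three of its vectors.*

**Proof:** (i) The WM update is monotone, so there are a least and a greatest fixed point. Take a coordinate $i$ where the two vectors differ. The least fixed point contains neither $(i,0)$ nor $(i,1)$, and the greatest contains both.

(ii) The fixed points of INN(0) are the maximal independent sets. Consider the visible neurons that display the majority. Any two of them are on together for one of the three vectors, so they form an independent set. This set extends to a fixed point, which can display no vector other than the majority. ■

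Thus INN(0), whose IC is exactly $\binom N2$ [9], cannot store $\{110,101,011\}$ perfectly with any number of hidden neurons. A large IC does not by itself imply Theorem 1.

## 4 Error Correction at Full Information Capacity

The networks of Theorem 1 only check that the displayed vector belongs to $C$. The networks of the next theorem also search for it.

**Theorem 5** *For every $0<\epsilon<1$ there is a $\delta>0$ with the following property. Let $n/\delta\le M\le2^{\delta n}$, and let $C$ be any collection of $M$ vectors of length $n$, with minimum Hamming distance $d$. Then there is an INN instance with at most $(1+\epsilon)\sqrt{2I(n,M)}$ neurons, and a* rest state *of its hidden neurons, such that:*

*(i) The instance stores $C$ perfectly.*

*(ii) Suppose that the hidden neurons start in the rest state, and that the visible neurons display a vector within distance $d/2-\epsilon n$ of some $c\in C$. Then synchronous updating reaches a fixed point displaying $c$ within $O_\epsilon(\sqrt{M/n})$ steps.*

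The number of neurons is optimal up to the factor $1+\epsilon$, by Proposition 2. The radius is optimal up to the term $\epsilon n$, since two vectors at distance $d$ have a common probe within distance $\lceil d/2\rceil$ of each. In this theorem a vector may be displayed by more than one fixed point.

The idea is to divide the hidden neurons into blocks of length about $n$. Each stored vector occupies the weights between one neuron and one block. The probe is copied into one block after another, and at each stop the neurons further along compare it, in parallel, with the vectors they hold for that block. A neuron thus serves at some times as a detector and at other times as a coordinate of the probe. This double use lets almost every pair of neurons carry a bit.

## 5 Proofs

Constants in $O(\cdot)$ may depend on $\epsilon$. To *join* two sets of neurons is to add all edges between them.

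It is convenient to design with individual thresholds and to remove them afterwards. A *tolerance network* is a graph in which each neuron $v$ has an integer *tolerance* $\tau(v)$, and is set on exactly when $\deg_U(v)\le\tau(v)$. A neuron of negative tolerance is always set off.

A *class* is a set of pairwise nonadjacent neurons with the same neighbors and the same tolerance. Its members agree in every fixed point. Some neurons may be designated as *alarms*. A state is *quiet* if no alarm is on.

**The grid.** The data are held in a graph with parameters $\gamma\ge2$, $L$ and $K$, where $\gamma^2$ divides $K$. Its neurons are the pairs $(b,l)$ with $b\in[K]$ and $l\in[L]$, where $[K]=\{1,\dots,K\}$. We call $l$ the *position* of the neuron. *Block* $b$ is $\{b\}\times[L]$. The blocks are divided into $\gamma$ *bands* of $K/\gamma$ consecutive blocks.

Two different blocks are joined if their numbers are congruent modulo $\gamma$. A *slot* is a pair $(j,b)$, where the neuron $j$ lies in a later band than block $b$, and in a block not congruent to $b$. The slot *holds* $Y\subseteq[L]$ if the neighbors of $j$ in block $b$ are $\{b\}\times Y$. The slots can be filled independently, and the grid has no other edges.

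There are $LK^2(1-1/\gamma)^2/2$ slots. To provide $W$ slots we take the least admissible $K$, and then

$$KL\le\frac{\sqrt{2WL}}{1-1/\gamma}+\gamma^2L. \tag{1}$$

The joins between congruent blocks serve only to limit the activity of the grid.

**Fact 1** *Suppose that every grid neuron that is on has at most $s$ grid neighbors on. Then the blocks of any one residue modulo $\gamma$ contain at most $s+L$ neurons that are on.*

**Proof:** A neuron of these blocks is adjacent to all the others outside its own block. ■

The next lemma replaces all fixed points that are not quiet by a single one of our choice. It also makes the thresholds equal.

**Lemma 6** *Let $\mathcal N$ be a tolerance network consisting of a grid and at most $B$ other neurons, which include the alarms. Suppose that $L\le B$ and that all tolerances are at most $B$. Let $Z$ be an independent set of neurons with nonnegative tolerances, containing no alarm and no grid neuron.*

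*Then neurons can be added to $\mathcal N$ to form an INN instance with $(1+1/\gamma)KL+O(\gamma^2B)$ neurons or fewer. The added neurons have a rest state such that:*

*(i) The fixed points of the instance are the quiet fixed points of $\mathcal N$, extended by the rest state, and one further state whose restriction to $\mathcal N$ is $Z$.*

*(ii) Take any synchronous run of $\mathcal N$ that is always quiet and never has more than $3L$ grid neurons on. Extended by the rest state, it is a run of the instance.*

**Proof:** Put $\Gamma=(2\gamma+1)B+1$. Add a class of $\Gamma$ *guards* with tolerance $0$. Join them to the alarms, and raise the tolerance of each alarm by $\Gamma$. Add a class of $\Gamma+B+1$ *brakes* with tolerance $\Gamma-1$. Join them to the guards and to all neurons of $\mathcal N$ outside $Z$.

In a fixed point with the guards on, the alarms and brakes are off, so $\mathcal N$ is in a quiet fixed point. Conversely, the guards stay on and the brakes stay off as long as $\mathcal N$ is quiet, and $\mathcal N$ then evolves as before.

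Now take a fixed point with the guards off. By Fact 1, at most $B+2\gamma B=\Gamma-1$ neurons of $\mathcal N$ are on. Hence the brakes are on. They force off every neuron of $\mathcal N$ outside $Z$, and so the neurons of $Z$ are on. This one state is indeed a fixed point.

It remains to equalize the tolerances. Replace any tolerance below $-1$ by $-1$, and put $t=3\Gamma+2B$. There are at most $t$ neurons outside the grid, and every tolerance is at most $t-L$. We give each neuron $v$ exactly $t-\tau(v)$ neighbors among new, pairwise nonadjacent *bias* neurons, as follows.

- The neurons outside the grid draw their bias neighbors from one pool of size $t+1$.
- The grid is cut into $\lceil KL/t\rceil$ pieces of size at most $t$, and each piece is joined to $L$ bias neurons of its own.
- The blocks of each residue draw their remaining bias neighbors from a pool of size $t+1$ reserved for that residue.

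Give every neuron tolerance $t$. The bias neurons of the first two kinds have degree at most $t$, so they are always set on. In a fixed point, a grid neuron that is on therefore has at most $t-L$ grid neighbors on. By Fact 1, the bias neurons of the third kind are then on as well. They also stay on during the runs in (ii), since $3L\le t$. With all bias neurons on, every other neuron behaves as it did before.

In the rest state, the guards and bias neurons are on and the brakes are off. Since $t\ge\gamma L$, there are at most $KL/\gamma+L$ bias neurons of the second kind. The other added neurons number $O(\gamma^2B)$. ■

### 5.1 Proofs of Section 3

We first write $C$ as a list of short records, so that one record suffices to certify that a vector is in $C$. Circuits have fan-in two, and a subset of $[L]$ is given to a circuit as $L$ bits. An *antichain* is a family of sets none of which contains another.

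**Lemma 7** *For every $\epsilon>0$ and every $C\subseteq\{0,1\}^n$ there are an integer $L\ge n$, an antichain $\mathcal Y$ of subsets of $[L]$ of size at least two, sets $Y_1,\dots,Y_W\in\mathcal Y$, and a circuit $\Psi(x,Y)$ of size $\sigma$, such that:*

*(i) $\Psi(x,Y)=0$ whenever $Y\notin\mathcal Y$.*

*(ii) The number of indices $i$ with $\Psi(x,Y_i)=1$ is one if $x\in C$, and zero otherwise.*

*(iii) $WL\le(1+\epsilon)I+O(L)$ and $L+\sigma=O(n+\sqrt I/n)$.*

**Proof:** To obtain an antichain we use Berger's code [4]. To a record $u$, append its number of zeros in binary, and then two ones. Suppose that the codeword of $u$ is coordinatewise at most that of $u'$. Then $u\le u'$, and $u$ has no more zeros than $u'$, so $u=u'$. The code adds logarithmically many bits and is recognized by a circuit of linear size. It therefore suffices to describe the records and how they are read.

Identify vectors with the integers $0,\dots,2^n-1$. Let $\kappa$ be a large absolute constant. We may assume that $n$ is large in terms of $\epsilon$. For smaller $n$ we use the records of Case 2, and the $O(\cdot)$ terms absorb all costs.

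*Case 1: $I\ge n^\kappa$.* Cut $\{0,\dots,2^n-1\}$ from left to right into maximal intervals $J$ satisfying

$$\log_2\binom{|J|}{|J\cap C|}\le n^2.$$

Lengthening an interval by one multiplies this binomial coefficient by at most $2^n$. So the logarithm exceeds $n^2-n$ for every interval but the last. The product of the coefficients is at most $\binom{2^n}{M}$. Hence there are $W\le I/(n^2-n)+1$ intervals.

The record of $J$ gives its endpoints and the number $|J\cap C|$. It also gives the rank of the smaller of $J\cap C$ and $J\setminus C$ among the subsets of $J$ of that size. Thus $L=n^2+O(n)$.

The smaller set has at most $n^2$ elements. With the enumerative code of [6], they are recovered from the rank in time polynomial in $n$, by one binary search per element. So a circuit of polynomial size tests whether $x\in J\cap C$. Choosing $\kappa$ with $L+\sigma\le n^{\kappa/2-1}$ gives (iii).

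*Case 2: $I<n^\kappa$.* Let $a_1<\dots<a_m$ be the elements of the smaller of $C$ and its complement. Then $m\le I$, so $I\ge m(n-\kappa\log_2n)$. Put $a_0=-1$, put $a_i=2^n$ for $i>m$, and let $k=\lceil2/\epsilon\rceil$.

For $0\le i\le m/k$, form the record $a_{ik},\dots,a_{(i+1)k}$. The circuit tests that $a_{ik}<x\le a_{(i+1)k}$. It then tests that $x$ is listed, if the smaller set is $C$, or that $x$ is not listed, otherwise. Here $W\le m/k+1$, $L=(k+1)n+O(\log n)$ and $\sigma=O(n)$. This gives (iii). ■

**Proof of Theorem 1.** We may assume $\epsilon<1$. Take $\gamma=\lceil10/\epsilon\rceil$. Put the sets $Y_1,\dots,Y_W$ of Lemma 7 into different slots of a grid satisfying (1). The unused slots hold $\emptyset$.

Introduce Boolean variables $x_1,\dots,x_n$, a variable $s_b$ for each block, and a variable $y_{g,l}$ for each band $g$ and position $l$. A neuron $(b,l)$ of band $g$ is *released* if $s_b=y_{g,l}=1$.

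A *query* is a tuple $(x,j,b,Y)$ in which $(j,b)$ is a slot and $\Psi(x,Y)=1$. We encode it by the following assignment.

- The variables $s$ equal $1$ exactly at block $b$ and at the block of $j$.
- The variables $y$ of the band of $b$ indicate $Y$.
- The variables $y$ of the band of $j$ indicate the position of $j$.
- All other variables $y$ are $0$.

The released neurons are then $j$ and the neurons of $\{b\}\times Y$.

These assignments are recognized by a circuit of size $O(K+L+\sigma)$. We include, for each band $g$, a gate $e_g$ that equals $1$ exactly when $b$ lies in band $g$. Introducing a variable for every gate [20] turns the circuit into a formula $\Phi$ in conjunctive normal form. It has $O(K+L+\sigma)$ variables and clauses, and its satisfying assignments correspond bijectively to the queries.

Call a query *confirmed* if $j$ is adjacent in the grid to all of $\{b\}\times Y$. Since $\mathcal Y$ is an antichain of nonempty sets, this happens exactly when the slot $(j,b)$ holds $Y$. By Lemma 7(ii), each $x\in C$ occurs in exactly one confirmed query, and no other vector occurs in any.

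*The INN.* Fix $x^0\in C$, and add to $\Phi$ a clause saying that $x\ne x^0$. Extend the grid as follows.

- Each literal gets a class of two neurons, joined to the class of the opposite literal.
- Each neuron $(b,l)$ of band $g$ is joined to the classes of $\neg s_b$ and $\neg y_{g,l}$.
- One neuron $u$ is joined to the whole grid.
- One alarm is joined to $u$. Each clause has an alarm joined to the classes of its literals.

The alarms have tolerance $0$, and all other neurons have tolerance $1$. The visible neuron $(i,1)$ is one member of the class of $x_i$, and $(i,0)$ is one member of the class of $\neg x_i$.

**Claim 1:** The quiet fixed points correspond bijectively to the confirmed queries with $x\ne x^0$, and each displays the vector $x$ of its query.

**Proof:** In a quiet fixed point $u$ is on, since otherwise its alarm would be on. So at most one grid neuron is on. It follows that a literal class is on exactly when the opposite class is off. The classes thus define an assignment. It satisfies $\Phi$ because the clause alarms are off, so it encodes a query $(x,j,b,Y)$.

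Since $u$ is on, a grid neuron is on exactly when it is released and has no grid neighbor on. Hence exactly one released neuron is on, and it is adjacent to all the other released neurons. It cannot lie in $\{b\}\times Y$, which is an independent set of size at least two. So it is $j$, and the query is confirmed.

Conversely, take a confirmed query with $x\neq x^0$. By the same observations, the true literal classes together with $u$ and $j$ form a quiet fixed point. ■

Apply Lemma 6 with $B=O(K+L+\sigma)$, taking for $Z$ the visible neurons that display $x^0$. The resulting instance has one fixed point for each vector of $C$, and no others.

*The WM.* Use $\Phi$ without the added clause. Let $\nu$ be its number of variables, and put $t=2\nu+2$. We describe the *complement* $H$ of the network's graph. It contains the grid and the following neurons and edges.

- Each literal has two neurons, joined to the two neurons of the opposite literal. The visible neurons are chosen as before.
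- Each neuron $(b,l)$ of band $g$ is joined to both neurons of $\neg s_b$, to both neurons of $\neg y_{g,l}$, and to one neuron of $e_g$.
- There are two neurons $a_1,a_2$, and a pool of $t+2$ neurons joined to both of them.
- For each set $T$ in the following list, a *test neuron* is joined to $a_1$ and to $T$. For each clause, the list contains the set of all neurons of its literals. For each variable, it contains the four pairs formed by taking one neuron from each of its two literals.

**Claim 2:** The fixed points of this WM($t$) instance, other than $\emptyset$ and $V$, correspond bijectively to the confirmed queries, and each displays the vector $x$ of its query.

**Proof:** Let $U\ne\emptyset$ be a fixed point, so that $|U|\ge t+1$. In the network, a pool neuron is adjacent to every other neuron except $a_1$ and $a_2$.

Suppose that $U\setminus\{a_1,a_2\}$ has at least $t$ elements. Then $U$ contains the pool, and therefore every neuron other than $a_1,a_2$. It contains these two as well, since they are adjacent in the network to all literal and grid neurons. So $U=V$.

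Otherwise $|U|=t+1$ and $a_1,a_2\in U$. A set of size $t+1$ is a fixed point exactly when

$$U\text{ is independent in }H,\text{ and each }v\notin U\text{ has at least two }H\text{-neighbors in }U. \tag{2}$$

Thus $U$ contains no pool neuron and no test neuron, and it meets every set $T$ in the list. For each variable, it therefore contains both neurons of one literal and neither neuron of the other. These literals satisfy $\Phi$, so they encode a query $(x,j,b,Y)$.

Since $|U|=2\nu+3$, exactly one grid neuron lies in $U$. By independence it is released and is not in the band of $b$, so it is $j$. Each neuron of $\{b\}\times Y$ has exactly one $H$-neighbor among the literal neurons of $U$. By (2), it must be adjacent to $j$ in the grid. So the query is confirmed.

Conversely, for a confirmed query, the neurons of the true literals together with $a_1,a_2$ and $j$ satisfy (2). ■

*Size.* Both instances have at most $(1+1/\gamma)KL+O(K+L+\sigma)$ neurons. We have $K\le KL/n$. By (1) and Lemma 7(iii), the total is at most

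$$(1+c\epsilon)\sqrt{2I}+O(n+\sqrt I/n)$$

for an absolute constant $c$. The term $O(\sqrt I/n)$ is at most $\epsilon\sqrt I$ for large $n$, and is bounded for the remaining $n$. Rescaling $\epsilon$ completes the proof. ■

### 5.2 Proofs of Section 4

The search needs tolerances that change during a run. We first show how a fixed network produces such changes at small cost.

**Clocks.** An *instruction* raises or lowers by $\alpha$ the tolerances of a set $T$ of neurons. A *clock* carries out a list of instructions in order.

Each clock neuron is either *rising* (off at rest) or *falling* (on at rest). It has *moved* when it is not in its rest state. Adjacent neurons of a clock are of opposite kinds. The clock is built on a path, to which the instructions are attached 10 or 11 places apart, as their kinds require.

For an instruction, put $\beta=\lceil\sqrt{\alpha|T|}\,\rceil$. Cut $T$ into $\lceil|T|/\beta\rceil$ pieces of size at most $\beta$, and join $\alpha$ new *switches* to each piece. Join a *driver* class of $\beta+1$ neurons to all these switches and to one path neuron. The instruction thus costs

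$$O\bigl(\alpha+\sqrt{\alpha|T|}\bigr) \tag{3}$$

neurons.

To lower tolerances we use rising switches. To raise them we use falling switches, and add $\alpha$ to the actual tolerances in $T$ to offset these switches at rest. In describing a network with clocks, we always give the *effective* tolerance of a neuron. This is its actual tolerance less the number of switches acting on it that are on.

A switch has tolerance $\beta$. It is therefore set on exactly when its driver is off, whatever the state of its piece. A falling path or driver neuron has tolerance $0$. A rising one has tolerance one less than its number of neighbors in the clock. Consequently:

$(*)$ *A switch is set to moved exactly when its driver has moved. A path or driver neuron is set to moved exactly when one of its neighbors in the clock has moved.*

Suppose that the first path neuron moves and stays moved. Then a front advances along the path, one place per step. The switches of an instruction move two steps after its path neuron does.

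A *checkpoint* is a rising path neuron without a driver, placed in the list and spaced like an instruction. Its tolerance is $1$. If this is lowered to $0$, the checkpoint is *frozen*: it is set to moved only when both its neighbors on the path have moved. Freezing all checkpoints therefore stops the front at the next one, and does not disturb those it has left behind. Deleting the checkpoints cuts a clock into *segments*.

**Proof of Theorem 5.** If $d<2\epsilon n$, part (ii) is vacuous and Theorem 1 suffices. So assume $d\ge2\epsilon n$. Taking $\delta$ small makes $n$ and $M/n$ as large as we wish.

*Equal weights.* By Hoeffding's inequality, there is a vector whose addition modulo 2 brings the weight of every vector of $C$ within $\epsilon n/10$ of $n/2$. Indeed, a random vector fails with probability at most $2Me^{-\epsilon^2n/50}<1$. This addition only exchanges the names $(i,0)$ and $(i,1)$ for some $i$, so we may assume it has been made.

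Append $\lfloor\epsilon n/5\rfloor$ coordinates to give all the vectors the same weight $w$, and pad the probe with zeros. Let $L$ be the new length. We regard the padded vectors as subsets of $[L]$ and call them *words*. For a word $c$,

$$|c\setminus c'|\ge d/2\quad\text{if }c'\text{ is another word or }c'=\emptyset. \tag{4}$$

A padded probe $x$ and its target word $c$ satisfy

$$|x\setminus c|+|c\setminus x|\le d/2-\epsilon n/2. \tag{5}$$

*The network.* Take $\gamma=\lceil10/\epsilon\rceil$ and a grid satisfying (1) with $W=M$. Put the complement of each word in one slot, and let the unused slots hold $[L]$.

For a block $b$ and any neuron $j$ of a later band, let $c(j,b)$ be the set of positions in block $b$ that are not adjacent to $j$. This set is a word or is empty, and each word occurs exactly once. If the positions that are on in block $b$ form the set $z$, then that block gives $j$ exactly $|z\setminus c(j,b)|$ neighbors that are on.

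All grid neurons start with tolerance $-1$. Add the following neurons.

- For each $l\in[L]$, two adjacent neurons $p_l,q_l$ of tolerance $0$. For $l\le n$, these are the visible neurons $(l,1)$ and $(l,0)$.
- For each band $g$ and position $l$, a *register* $r_{g,l}$ of initial tolerance $-1$. It is joined to $p_l$ and to the neurons of band $g$ in position $l$.
- For each band $g$, a *sensor* $f_g$ of initial tolerance $0$, joined to the whole band.

At rest, the sensors and the $q_l$ with $l>n$ are on. The other hidden neurons introduced so far are off.

There are two clocks. The first neuron of the *scan clock* is rising, with a tolerance so large that it always moves. Put $h=\lfloor\epsilon n/4\rfloor$. The clock makes one *pass* for each of $\theta=h,2h,\dots,\lceil L/h\rceil h$, in this order. In each pass it does the following for $g=1,\dots,\gamma-1$.

1. Set the tolerance of $f_g$ to $2L+1$, and those of the registers of band $g$ to $0$.
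2. *Open* the first block of band $g$, by setting its tolerances to $1$.
3. Set the tolerances of all grid neurons in later bands to $\theta+1$. A checkpoint follows.
4. For each further block of band $g$ in turn, open it, and then *close* its predecessor by restoring tolerance $-1$. A checkpoint follows each closing.
5. Undo step 3, close the last block, and undo step 1.

The first neuron of the *read-out clock* is rising. It is joined to all the sensors, which count among its falling neighbors. It therefore moves when a sensor goes off. The first instruction of this clock is attached to that neuron, and freezes all checkpoints. The clock next lowers by $1$ the tolerances of all the $q_l$, then of all the $p_l$, then of all the registers. It then restores these three sets in the reverse order.

Finally we add alarms, which are off at rest. An alarm of tolerance $k-1$ joined to a set $T$ is set off exactly when at least $k$ neurons of $T$ are on. We use one alarm for each of the following requirements.

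- **(A1)** For each two consecutive segments of the scan clock: a chosen rising path neuron of the earlier one, or a chosen falling path neuron of the later one, is on.
- **(A2)** A chosen falling path neuron of the last segment is on.
- **(A3)** For each $l$: at least one of $p_l,r_{1,l},\dots,r_{\gamma,l}$ is on.
- **(A4)** At least $L-w$ registers are on.
- **(A5)** For each $g<\gamma$, two requirements: at least $w$ neurons of band $g$ are on, and at least one neuron of a later band is on.

The alarms (A3) and (A4) start with their tolerances lowered by $L$, and the alarms (A5) with theirs lowered by $2L$. A last instruction of the read-out clock raises all of these by $L$. The two alarms (A5) of band $g$ are also raised by $L$ in step 1 for that band, and lowered again in step 5. An alarm that has not received all its raises has negative tolerance, and stays off.

**Claim 1:** From rest, with a probe satisfying (5), the synchronous run is always quiet and has at most $3L$ grid neurons on. Within $O(K)$ steps it reaches a fixed point in which the $p_l$ that are on are those with $l\in c$, and each $q_l$ is opposite to $p_l$.

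**Proof:** Put $a=|x\setminus c|$, and let $\theta^*$ be the first value of $\theta$ that is at least $a$. Then $\theta^*\le a+h$. Let $z\supseteq x\cap c$, and let $c'\ne c$ be a word or the empty set. By (4) and (5),

$$|z\setminus c'|\ \ge\ d/2-|c\setminus x|\ \ge\ a+\epsilon n/2\ >\ \theta^*+1. \tag{6}$$

During the scan, the pairs $p_l,q_l$ hold $x$. Step 1 turns on the registers $r_{g,l}$ with $l\notin x$. The sensor $f_g$ is on, so a block that is opened takes the value $x$. Consecutive blocks of a band are not adjacent, so they do not disturb each other.

At least one block holds $x$ throughout the time that the later bands have tolerance $\theta+1$. While $\theta\le\theta^*$, inequality (6) shows that a neuron $j$ of a later band stays off whenever a block $b$ with $c(j,b)\ne c$ holds $x$. If $c(j,b)=c$ and block $b$ alone holds $x$, then $j$ has $a+1$ neighbors on, counting its sensor. So the first neuron of a later band to come on is the neuron $j$ with $c(j,b)=c$. This happens in pass $\theta^*$, when $b$ is the only open block.

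Suppose that the switches of the last instruction before the next checkpoint move at time $s$. Then $j$ is on by time $s+2$, its sensor is off by time $s+3$, and the read-out clock starts by time $s+4$. The checkpoints are frozen by time $s+6$. The next checkpoint was not due to move before time $s+8$. Hence the scan stops there, with block $b$ open.

The first neuron of the read-out clock turns off the other sensors of tolerance $0$, but $f_g$ stays on. The neuron $j$ turns off its neighbors in block $b$, which now holds $x\cap c$.

Forcing off the $q_l$ and then the $p_l$ does not change the block. When the registers are forced off, the block takes the value $c$. On being restored, the registers of band $g$ take the value $[L]\setminus c$. Then the $p_l$ take the value $c$, and then the $q_l$ take the opposite value. Throughout the read-out the block contains $x\cap c$ and is contained in $c$. So $j$ stays on, and by (6) all other neurons of later bands stay off.

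Requirement (A1) holds at all times because the front advances in order. Requirement (A2) holds because the front stops at a checkpoint. The last instruction activates (A3), (A4) and the alarms (A5) of band $g$, and by then these requirements are all met. So the run is quiet and ends in a fixed point. At most two blocks and one further grid neuron are ever on together, and the two paths have total length $O(K)$. ■

**Claim 2:** Every quiet fixed point displays a vector of $C$.

**Proof:** Alarms that are off affect no other neuron. By $(*)$, either the whole read-out clock has moved or none of it has. In the second case the checkpoints are not frozen, so the whole scan clock has moved, contrary to (A2). Hence every instruction of the read-out clock is in effect.

Again by $(*)$, each segment of the scan clock has moved entirely or not at all. The first segment has moved. By (A1) and (A2), the segments that have moved are exactly those preceding some checkpoint.

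The tolerances are therefore those in force at that checkpoint, after a completed read-out. One block $b$, in a band $g$, is open. The other blocks of that band are off, and so are the registers of the other bands. The sensor $f_g$ is on. The alarms (A3), (A4), and (A5) for band $g$ are active.

Let $z$ be the set of positions that are on in block $b$. By (A5), we have $|z|\ge w$, and some neuron $j$ of a later band is on. The neurons of block $b$ have tolerance $1$, which is used up by $f_g$. Hence $z\subseteq c(j,b)$. Since $c(j,b)$ is empty or has $w$ elements, $z$ is a word.

The registers $r_{g,l}$ with $l\in z$ are off. By (A4), all the other registers of band $g$ are on. So $p_l$ is off for $l\notin z$, and by (A3) it is on for $l\in z$. Each $q_l$ is opposite to $p_l$. The state therefore displays the vector of $C$ from which $z$ was formed. ■

*Size.* There are $O(1)$ passes. The instructions that open and close blocks number $O(K)$, and by (3) each costs $O(\sqrt L)$ neurons. There are $O(1)$ other instructions. Each has $\alpha=O(L)$ and $|T|=O(KL)$, and so costs $O(L\sqrt K)$ neurons. The remaining neurons outside the grid number $O(K+L)$. Every actual tolerance is at most $O(L)$ plus the number of neurons outside the grid. Lemma 6 thus applies with

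$$B=O\bigl(K\sqrt L+L\sqrt K\bigr)=KL\cdot O\bigl(L^{-1/2}+K^{-1/2}\bigr).$$

Take for $Z$ the visible neurons that display any one vector of $C$. Claim 1 and Lemma 6(ii) give part (ii) of the theorem. Applied to probes without errors, they show that every vector of $C$ is displayed by a fixed point. Claim 2 and Lemma 6(i) then give part (i).

As $\delta\to0$, both $K$ and $L$ tend to infinity, so $\gamma^2B=o(KL)$. Moreover $L\le(1+\epsilon/5)n$ and $I\ge M(n-\log_2M)\ge(1-\delta)Mn$. By (1), the number of neurons is at most

$$\left(\frac{\gamma+1}{\gamma-1}\sqrt{1+\epsilon/5}+o(1)\right)\sqrt{2I}.$$

This is at most $(1+\epsilon)\sqrt{2I}$ when $\delta$ is small. ■

## 6 Conclusions

The information capacity of [9] is defined by counting the collections that a model can realize. For the WM and the INN, with hidden neurons and a free choice of common threshold, we have shown that it also measures how much prescribed data can be stored. Provided that $I/n^2\to\infty$, every collection can be stored perfectly at asymptotically one bit per weight. For $n\ll M\le2^{o(n)}$, the INN does this while correcting errors in the probe up to half the minimum distance, less $o(n)$.

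Three questions remain. The first is the exact number of neurons needed when $I$ is of order $n^2$, so that the visible neurons are a constant fraction of the network. The second is whether the error correction of Theorem 5 can be achieved at the same rate under every asynchronous order of updates. The third is whether a local storage rule, seeing one vector at a time, can approach this rate with perfect storage.
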